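# A Complexity Dichotomy for Certified Data Shapley

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data Shapley values can be computed to any number of bits in polynomial time for a few nearest-neighbor utilities, and they are #P-hard for a few others. We determine the boundary between the two. We consider every model whose utility is a semialgebraic function of a fixed number of weighted sums over the training points, or over the $K$ nearest of them. This class contains weighted nearest-neighbor regression, least squares, ridge regression, the lasso and principal component analysis. One test decides the complexity: view the utility as a function of the weight of a single point. If this function always extends holomorphically to a disc of fixed relative radius, a deterministic polynomial-time algorithm computes all values to any number of bits. In every other case the problem is #P-hard. In particular, ordinary least squares is tractable in every fixed dimension, with no regularization and no assumption on the data, while the lasso is hard with one feature. For weighted nearest-neighbor regression, the tractable losses are the analytic ones when the targets are bounded and the polynomials when they are not. Finally, for least squares with $d$ features, the best exponent of the running time is $\Theta(d)$ under the Exponential Time Hypothesis.

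## 1 Introduction

Data Shapley credits each training point with its average contribution to the quality of a model (Ghorbani and Zou, 2019; Jia et al., 2019a). The average runs over all subsets of the other points. Sampling estimates it within $\varepsilon$ with high probability, at a cost that grows with $1/\varepsilon^2$ and with the range of the utility. We ask when it can be computed deterministically, in time polynomial in the input length and in $\log(1/\varepsilon)$. We then call the model *tractable* and the computed values *certified*.

**Nearest neighbors.** The main positive results concern $K$-nearest-neighbor (KNN) models. Jia et al. (2019b) solved the unweighted case, and Wang et al. (2024) solved two-class voting with weights on a grid. Lyu and Peng (2026) gave certified values for weighted KNN regression with the squared loss and arbitrary weights. They showed that exact values can be exponentially long, which makes certified values the natural goal. They also proved that the absolute loss and weighted voting are #P-hard.

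**Which models are tractable?** Each of these results uses an identity special to its utility. They leave open whether the dividing line is smoothness, convexity, or being a polynomial. They also do not cover models that are fitted to the data, such as linear regression.

**This paper.** We answer the question for all models that see the data through a fixed number of weighted sums and whose utility is semialgebraic in these sums. Multiply the weight of one point by $1+u$, and regard the utility as a function of $u$. Unless $\mathrm{FP}=\#\mathrm P$, the model is tractable exactly when all these functions are holomorphic on a common disc around $u=0$ (Theorem 1). Table 1 lists the consequences.

**Table 1.** Complexity of certified values: earlier results (first two rows) and ours. Sum models are defined in Section 2. "Near-linear" means $NK$ times a polynomial in the numbers of bits and in $\log N$, for $N$ training points.

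| Model and utility | Complexity | Source |
|---|---|---|
| Weighted KNN, squared loss or soft label | near-linear | Lyu and Peng |
| KNN, absolute loss or weighted vote | #P-hard | Lyu and Peng |
| Every uniformly analytic sum model | polynomial | Theorem 1(a) |
| Every other sum model | #P-hard | Theorem 1(b) |
| Weighted KNN, bounded targets | near-linear for analytic losses, else #P-hard | Corollary 1, Theorem 2 |
| Weighted KNN, unbounded targets | polynomial for polynomial losses, else #P-hard | Corollary 1 |
| Least squares, ridge, local linear regression; fixed dimension | polynomial | Corollary 2 |
| Lasso, nonnegative least squares, PCA | #P-hard | Corollary 2 |
| Least squares, $d$ features | exponent $\Theta(d)$ under ETH | Theorem 3 |

**Certified values (Section 4).** One algorithm serves all tractable models. It splits the subsets into polynomially many groups, by a rule that works however ill-conditioned the data are. Within a group it replaces the utility by a short sum of products with one factor per point.

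**Limits of certified computation (Section 5).** One reduction serves all other models. It turns any failure of the test into a count of the solutions of Subset-Sum. The failure need not be a kink or a jump: it can be a complex singularity of a utility that is analytic at every real weight.

## 2 Preliminaries

**Data Shapley.** For a training set $D=\{z_1,\dots,z_N\}$ and a utility $v$ on its subsets, the value of $z_i$ is

$$\phi_i=\sum_{S\subseteq D\setminus\{z_i\}}c_N(|S|)\,[v(S\cup\{z_i\})-v(S)],\qquad c_N(s)=\frac1N\binom{N-1}{s}^{-1}.\tag{1}$$

The coefficients in (1) add up to one. The points are numbered by increasing distance to a query, and $N_K(S)$ denotes the first $\min(K,|S|)$ points of $S$. For $K=N$ the model is trained on all of $S$. We treat one query, since values for a validation set are averages of values for single queries.

**Sum models.** A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities with rational coefficients. A function is semialgebraic if its graph is. Such functions may be built from arithmetic, roots, comparisons, eigenvectors, and minimizers of semialgebraic objectives. They need not be continuous.

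**Definition 1.** A *sum model* consists of

- a semialgebraic set $\mathcal X\subseteq\mathbb R^m$ of *statistics*, closed under multiplication by positive numbers;
- a semialgebraic set $\mathcal Q$ of parameters;
- a semialgebraic function $F:\mathcal Q\times\mathbb R^m\to\mathbb R$.

Each point $z_j$ has a statistic $a_j\in\mathcal X$, and for $q\in\mathcal Q$ the utility is

$$v(S)=F\bigl(q,A(N_K(S))\bigr),\qquad A(C)=\sum_{z_j\in C}a_j .\tag{2}$$

Multiplying $a_j$ by a positive number changes the weight of $z_j$. The parameter holds the query and any hyperparameters. In weighted KNN regression, $a_j=w_j(1,\,y_j-y^{(\mathrm{val})})$, and the prediction error is the second coordinate of the sum divided by the first. In least squares, $a_j=w_j(x_jx_j^\top,\,y_jx_j)$. We write $\mathcal C$ for the cone of finite sums of statistics, including $0$.

**The computational problem.** The model is fixed. An input consists of $K\le N$, $q$, $a_1,\dots,a_N$, and a precision $n$ in unary. The task is to return every $\phi_i$ within $2^{-n}$. Coordinates are rationals in binary or, more generally, elements of one real number field $\mathbb Q(\vartheta)$, specified by the minimal polynomial of $\vartheta$ and an isolating interval. We write $b$ for the input length.

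Algebraic inputs are allowed because a utility can be singular at irrational points only. An example is the indicator that a weighted average equals $1/\sqrt2$.

## 3 One Weight Decides the Complexity

Fix $q\in\mathcal Q$, a sum $A\in\mathcal C$ and one further statistic $a\in\mathcal X$. The corresponding *profile* is

$$f(u)=F\bigl(q,\;A+(1+u)\,a\bigr),\qquad u>-1 .\tag{3}$$

It records how the utility of a dataset responds when the weight of one point is multiplied by $1+u$.

**Definition 2.** A sum model is *uniformly analytic* if there is a $\rho\in(0,1]$ such that every profile extends from $(-\rho,\rho)$ to a holomorphic function on the disc $|u|<\rho$.

No bound on the size of the extension is required.

**Theorem 1 (Dichotomy).** *Fix a sum model.*

*(a) If it is uniformly analytic, a deterministic Turing machine computes all $N$ values within $2^{-n}$ in time polynomial in $b$ and $n$.*

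*(b) Otherwise, computing one value within $2^{-n}$ is #P-hard, already for $K=N$. The reduction makes a constant number of non-adaptive queries.*

In words, the complexity of an average over exponentially many subsets is decided by varying one weight in one subset.

**Nearest neighbors.** Let the utility be $-\ell(\mu)$, where $\mu$ is the prediction error and $\ell$ is any semialgebraic loss. The empty set has a fixed utility.

**Corollary 1.** *Consider weighted KNN regression.*

*(a) For residuals $y_j-y^{(\mathrm{val})}$ in $[-1,1]$, the model is tractable if $\ell$ is real analytic on $(-1,1)$, and #P-hard otherwise.*

*(b) For unrestricted residuals, it is tractable if $\ell$ is a polynomial, and #P-hard otherwise.*

Thus the quantile loss is hard, and so is the Huber loss with a threshold inside the range. No finite number of continuous derivatives is enough for tractability.

The pseudo-Huber loss $\sqrt{1+\mu^2}$ shows why the radius must be uniform. It is tractable in (a) and hard in (b). Two points of equal weight with residuals $\pm Y$ give the error $Yu/(2+u)$, so the profile has branch points near $\pm2\mathrm i/Y$. These approach the real axis as $Y$ grows.

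**Fitted models.** The test applies just as directly to models with a training step.

**Corollary 2.** *(a) Fix the number of features. The estimator $\beta=(\lambda I+\sum w_jx_jx_j^\top)^+\sum w_jy_jx_j$, with $\lambda\ge0$ in the input and the squared loss on the query, is tractable.*

*(b) The lasso and nonnegative least squares with one feature are #P-hard under the squared loss. So is uncentered principal component analysis (PCA) with two features under the squared reconstruction error. Rational data and weights suffice.*

Part (a) covers ridge regression, minimum-norm least squares ($\lambda=0$), and local linear regression on the $K$ nearest neighbors. Subsets may have singular or nearly singular design matrices. To our knowledge, no polynomial-time certified algorithm was known for ordinary least squares.

## 4 Certified Values in Polynomial Time

The algorithm of Theorem 1(a) rests on three lemmas. Appendix C proves them and assembles the algorithm.

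### 4.1 From One Weight to Several

Definition 2 varies one weight. A classical theorem on separately holomorphic functions lets us vary any fixed number of weights together, and the polynomial equation satisfied by $F$ bounds the result.

**Lemma 1.** *Fix a uniformly analytic model and an integer $r\ge1$. There is a $\kappa\in(0,1)$ such that, for all $q\in\mathcal Q$, $A\in\mathcal C$ and $p_1,\dots,p_r\in\mathcal X\cup\{0\}$, the function*

$$\zeta\mapsto F\Bigl(q,\;A+\sum_{k=1}^r(1+\zeta_k)\,p_k\Bigr)$$

*extends holomorphically from $(-\kappa,\kappa)^r$ to the polydisc of radius $\kappa$. If $(q,A,p_1,\dots,p_r)$ has length at most $b$, the extension is bounded by $2^{\mathrm{poly}(b)}$.*

### 4.2 Grouping the Subsets by Their Pivots

The sums $A(C)$ can differ by exponential factors and can lie exponentially close to singularities of $F$. We cannot group subsets by thresholds on $A(C)$, because counting the subsets below a threshold is already #P-hard. We group them by a few of their members instead.

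The *pivots* of a set $C$ are chosen one at a time. The next pivot is the point of $C$ whose statistic is farthest from the span of the statistics of the earlier pivots, with ties broken by index. The process stops when all distances are zero. There are at most $m$ pivots.

**Lemma 2.** *Let $B$ be the pivot sequence of some set, with statistics $p_1,\dots,p_r$. Let $\bar B$ consist of the points $z_j$ for which $B\cup\{z_j\}$ has pivot sequence $B$. A set $C$ has pivot sequence $B$ if and only if $B\subseteq C\subseteq\bar B$. Every $z_j\in\bar B$ satisfies $a_j=\sum_k\lambda_{jk}p_k$ with $|\lambda_{jk}|\le2^m$.*

In the basis of the pivots, all sums of a group lie in a box of side $O(N)$. Each of these sums contains the pivots, so moving in the box amounts to changing the weights of the pivots. By Lemma 1, $F$ is holomorphic within a constant distance of every sum of the group. The ratio of these two lengths is $O(N)$, whatever the conditioning of the data.

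### 4.3 The Utility as a Sum of Products

An *exponential polynomial* is a finite sum $E(s)=\sum_t\Pi_t(s)\,e^{-\langle t,s\rangle}$, with vectors $t\in\mathbb R^r$ and polynomials $\Pi_t$.

**Lemma 3.** *Fix $r\ge1$. Let $U,H\ge2$, let $\eta,\varepsilon\in(0,1)$, and let $\Omega\subseteq(\{0\}\cup[1,U])^r$. Let $G:[0,\infty)^r\to\mathbb R$ be such that, for every $\omega\in\Omega$, the function*

$$\zeta\mapsto G\bigl(\omega_1(1+\zeta_1),\dots,\omega_r(1+\zeta_r)\bigr)$$

*extends holomorphically from $(-\eta,\eta)^r$ to the polydisc of radius $\eta$, with bound $H$.*

*From approximate values of $G$ at rational points, and without knowing $\Omega$, one can construct an exponential polynomial $E$ with rational data and $|E-G|\le\varepsilon$ on $\Omega$. The time, the number of terms, the degrees and the norms $|t|$ are polynomial in $1/\eta$, $\log U$ and $\log(H/\varepsilon)$.*

Exponential polynomials can be summed over subsets. Let $\Delta$ exceed all degrees in $E$. Let $\mathfrak A$ be the product, over the vectors $t$, of copies of the algebra $\mathbb R[\xi_1,\dots,\xi_r]/(\xi_1^\Delta,\dots,\xi_r^\Delta)$, and put $\chi(s)=(e^{\langle\xi-t,s\rangle})_t\in\mathfrak A$. In component $t$, the coefficient of $\xi^\alpha$ is $s^\alpha e^{-\langle t,s\rangle}/\alpha!$. So there is a linear functional $\Lambda$ with

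$$E(s)=\Lambda(\chi(s)),\qquad\chi(s+s')=\chi(s)\,\chi(s').\tag{4}$$

Under $\chi$, a sum over the members of a subset becomes a product. Adding these products over all subsets of a given size amounts to reading one coefficient of a generating polynomial.

### 4.4 Near-Linear Time

If $\mathcal C$ has finitely many generators, they replace the pivots, and a single group suffices.

**Theorem 2.** *Let the model be uniformly analytic, and let $\mathcal C$ be generated by finitely many rational vectors of $\mathcal X$. Suppose that the coordinates of $q$ and of the statistics are fixed-point numbers with $b_0$ bits. After sorting, all $N$ values are computed within $2^{-n}$ with $NK\cdot\mathrm{poly}(b_0,n,\log N)$ arithmetic operations and exponentials, in exact real arithmetic.*

In Corollary 1(a) the generators are $(1,1)$ and $(1,-1)$. Every semialgebraic loss on bounded targets is therefore either near-linear or #P-hard.

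## 5 Limits of Certified Computation

**A singularity counts subsets.** Take a Subset-Sum input with numbers $g_j$ and target $T$, and let $g(J)=\sum_{j\in J}g_j$. Give one point the statistic $\delta g_ja$ for each $j$, and give the valued point the statistic $(1-\delta T+u)a$. A few further points supply the sum $A$. The Shapley value then contains a weighted sum of the numbers

$$f\bigl(u+\delta(g(J)-T)\bigr),$$

where $f$ is the profile (3). The solutions $J$ are the sets for which the argument is $u$. If a finite difference of $f$ is far larger at $0$ than at the other arguments, the same finite difference of Shapley values counts the solutions.

The main step in Theorem 1(b) is that every model that is not uniformly analytic has such a spike, in a difference of fixed order (Lemma D.2). If the derivatives of all orders grew at most at one common rate along a family of profiles, the family would define a formal power series in two variables. This series would be algebraic and hence convergent, so the profiles would have a common disc after all.

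**The dimension must be fixed.** The exponent in Theorem 1(a) depends on the model. This is unavoidable even for least squares.

**Theorem 3.** *Consider minimum-norm least squares with $d$ features, rational data, unit weights, $K=N$ and the squared loss.*

*(a) All values are computed within $2^{-n}$ in time $\psi(d)\,(b+n)^{O(d)}$ for some function $\psi$.*

*(b) If $d$ is part of the input, computing one value within additive error $1$ is #P-hard. Under the Exponential Time Hypothesis (ETH), it cannot be done in time $\psi(d)\,b^{o(d)}$ for any $\psi$.*

In particular, under ETH no fixed polynomial bounds the running time of all tractable models.

## 6 Conclusion

For sum models, certified Data Shapley is either computable in polynomial time or #P-hard, and the response of the utility to a single weight tells which. This classifies all semialgebraic losses for weighted KNN regression, and it places least squares on the tractable side.

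The dichotomy concerns high precision and weights written in binary. It does not rule out coarse estimates of bounded utilities, or fast algorithms for weights on a small grid. We have not optimized or implemented the algorithms. Utilities that are not semialgebraic, and models without a finite-dimensional sufficient statistic, such as logistic regression, lie outside the classification.

## Appendix A: Related Work

**Data valuation.** The closest work is that of Lyu and Peng (2026). Their algorithm writes the inverse square of the total weight as a sum of exponentials, and their reduction for the absolute loss takes a second difference across its kink. Lemmas 3 and D.2 supply the corresponding steps for all sum models. Theorem 2 uses their formula for the value and their shared tables. For the squared loss their operation count is better than ours, and their hardness result for the absolute loss holds with unit weights. Kwon et al. (2021) derive distributional Shapley values for linear regression, and Liu et al. (2026) study population limits. These quantities differ from the values of a given dataset.

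**Complexity of Shapley values.** For $K=N$, the games (2) are finite versions of the vector measure games of Aumann and Shapley (1974). They include weighted voting games, which are #P-hard (Deng and Papadimitriou, 1994). Dynamic programming applies when the sums take few values (Bhagat et al., 2014), and product games have fast algorithms (Mohammadi et al., 2026). Livshits et al. (2021) prove a dichotomy for database queries, and Van den Broeck et al. (2021) study the tractability of feature attributions. Moitra and Rohatgi (2022) show that auditing the stability of least squares also needs an exponent that grows with the dimension. Analyticity is a known source of tractability for integration (Ko, 1991) and for partition functions (Barvinok, 2016). We know of no earlier analytic criterion that is necessary and sufficient for Shapley values.

**Techniques.** Our pivots are those of pivoted QR factorization (Businger and Golub, 1965). Grouping coalitions by a few defining members is used for geometric games by Cabello and Chan (2019). Li and Deshpande (2011) approximate utilities by exponential sums so that expectations factor. The curve in Theorem 3(b) is a variant of the one that Erickson (1999) uses for degeneracy testing.

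## Appendix B: Proofs for Section 3

Theorem 1 is proved in Appendices C and D. Here we collect standard facts and derive the corollaries.

### B.1 Standard Facts

For the following, see Bochnak et al. (1998) and Basu et al. (2006).

- **(F1)** Sets defined by first-order formulas from semialgebraic sets are semialgebraic. From a semialgebraic family of nonempty sets one can choose points by a semialgebraic function. A nonempty semialgebraic set contains a point with algebraic coordinates.
- **(F2)** A semialgebraic function of $t$, possibly with real parameters, is given for small $t>0$ by a convergent Puiseux series, that is, a Laurent series in a root of $t$ with finitely many negative powers.
- **(F3)** If $g(\tau,\zeta)$ is semialgebraic, each $g(\tau,\cdot)$ satisfies an equation $P(\zeta,g(\tau,\zeta))=0$, with $P(\zeta,Y)$ nonzero, squarefree and of degree bounded independently of $\tau$. The resultant of $P$ and $\partial_YP$ in $Y$ is a nonzero multiple of the leading coefficient of $P$ in $Y$. Away from its zeros, the roots in $Y$ are distinct and continue analytically along every path.
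- **(F4)** In a semialgebraic family of sets, the relation "two points lie in the same connected component of the same member" is semialgebraic. This follows from Hardt's triviality theorem.
- **(F5)** A real formal power series in finitely many variables that is algebraic over the polynomial ring converges near the origin.
- **(F6)** The value of a fixed semialgebraic map at an input of length $b$ can be computed exactly, as a tuple in a number field, in time $\mathrm{poly}(b)$. Its nonzero coordinates have absolute values between $2^{-\mathrm{poly}(b)}$ and $2^{\mathrm{poly}(b)}$. They can be approximated to $n$ bits in time $\mathrm{poly}(b,n)$.

We also use a special case of the cross theorem (Siciak, 1969; see Jarnicki and Pflug, 2003, Theorem 3 of the arXiv version).

- **(F7)** For each $r$ there is a $\kappa_r>0$ with the following property. Suppose that $G:(-1,1)^r\to\mathbb R$ extends holomorphically to the unit disc in each variable, for all real values of the others. Then $G$ extends holomorphically from $(-\kappa_r,\kappa_r)^r$ to the polydisc of radius $\kappa_r$.

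### B.2 Proof of Corollary 1

By Theorem 1, it suffices to decide when the model is uniformly analytic.

(a) Take two points with residuals $-1$ and $1$. Their error is a nonconstant Möbius function of the ratio of their weights, and it covers $(-1,1)$. So analytic profiles force $\ell$ to be analytic there.

Conversely, let $\ell$ be analytic on $(-1,1)$. Then $g(x)=\ell\bigl((x-1)/(x+1)\bigr)$ is analytic and semialgebraic on $(0,\infty)$. Choose $\theta\in(0,\pi/2)$ so that the sector $|\arg x|<\theta$ contains no non-real zero of the resultant in (F3). The function $g$ extends to a neighborhood of the positive axis, and from there to the two open half-sectors, which are simply connected. It is therefore holomorphic on the sector.

Let $s_\pm=\sum_jw_j\bigl(1\pm(y_j-y^{(\mathrm{val})})\bigr)$. Along a profile, $s_\pm=\alpha_\pm+(1+u)\beta_\pm$ with $\alpha_\pm,\beta_\pm\ge0$. If one of $s_\pm$ vanishes identically, the profile is constant. Otherwise it equals $-g(s_+/s_-)$. For complex $u$ with $|u|<\sin\theta$, both $s_+$ and $s_-$ are nonzero and have arguments between $0$ and $\arg(1+u)$. Their ratio lies in the sector, so $\rho=\sin\theta$ works.

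(b) For a polynomial $\ell$, a profile is rational, with a pole only where the total weight vanishes. This requires $u\le-1$, so $\rho=1$ works.

Conversely, suppose that $\rho$ works. Two points of equal weight with residuals $\pm Y$ give the error $\mu=Yu/(2+u)$, that is, $u=2\mu/(Y-\mu)$. Hence $\ell$ extends holomorphically to $|\mu|<\rho Y/3$. Since $Y$ is arbitrary, $\ell$ is entire. By (F3) it grows at most polynomially, so it is a polynomial. ∎

### B.3 Proof of Corollary 2

(a) Along a profile, the matrix to be inverted is $M(u)=M_0+(1+u)wxx^\top$, with $M_0$ positive semidefinite. Its range $V$ is the same for all real $u>-1$. For $\operatorname{Re}u>-1$, the Hermitian part of $M(u)$ is positive definite on the complexification of $V$. So $M(u)$ is invertible there, and this inverse continues $M(u)^+$ holomorphically. Thus $\rho=1$ works.

(b) We give a rational profile that is not analytic at $0$ for each model. Remark D.1 then applies.

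- For the lasso objective $\sum w_j(y_j-\beta x_j)^2+2|\beta|$, the point $(1,1)$ with weight $1+u$ gives $\beta=\max(0,u)/(1+u)$. The loss on the query $(1,1)$ has a kink.
- For nonnegative least squares, add the point $(1,-1)$ with weight $1$. Then $\beta=\max(0,u)/(2+u)$, and the same query shows a kink.
- For PCA, take $(1,0)$ with weight $1+u$ and $(0,1)$ with weight $1$. The reconstruction error of the query $(1,0)$ from the top component jumps at $u=0$, whatever semialgebraic rule breaks ties. ∎

## Appendix C: Proofs for Section 4

### C.1 Proof of Lemma 1

Call the function $G$. Fix real values in $(-\rho,\rho)$ for all variables except $\zeta_k$. The vector $A+\sum_{l\ne k}(1+\zeta_l)p_l$ lies in $\mathcal C$, so $G$ is a profile or a constant as a function of $\zeta_k$. By (F7), $G$ extends to a polydisc of radius $3\kappa<1$, with $\kappa$ depending only on $\rho$ and $r$.

By (F3) and (F1), there is a nonzero polynomial $P(\zeta,Y)$ of bounded degree with $P(\zeta,G(\zeta))=0$, whose coefficients are fixed semialgebraic functions of $(q,A,p_1,\dots,p_r)$. The identity persists on the polydisc. By (F6), the nonzero coefficients lie between $2^{-\mathrm{poly}(b)}$ and $2^{\mathrm{poly}(b)}$ in absolute value. Let $P_*(\zeta)$ be the leading coefficient in $Y$. Cauchy's bound on the roots of a polynomial gives $|P_*G|\le2^{\mathrm{poly}(b)}$ on the polydisc.

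Let $\zeta$ lie in the polydisc of radius $\kappa$. Since $\log|G|$ is plurisubharmonic,

$$\log|G(\zeta)|\le\operatorname{mean}\log|P_*G|-\operatorname{mean}\log|P_*|,$$

where the means are over the torus with center $\zeta$ and radii $\kappa$. By Mahler's inequality (1962), the last mean is at least the logarithm of the largest absolute coefficient of $P_*(\zeta+\kappa\,\cdot)$, minus a constant that depends on the degree and on $r$. That coefficient is at least a constant times the largest absolute coefficient of $P_*$, because the inverse substitution has bounded coefficients. Hence $\log|G(\zeta)|\le\mathrm{poly}(b)$. ∎

### C.2 Proof of Lemma 2

A set $C$ has pivot sequence $B$ exactly when it contains $B$, none of its points is preferred to a pivot at the step where that pivot is chosen, and all its statistics lie in the span of $p_1,\dots,p_r$. The last two conditions concern one point of $C$ at a time, and they define $\bar B$.

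Let $o_1,\dots,o_r$ be the Gram–Schmidt orthonormal basis of $p_1,\dots,p_r$, and put $h_k=\langle p_k,o_k\rangle>0$. By the choice of the $k$-th pivot, every statistic in $\bar B$ has inner product at most $h_k$ with $o_k$ in absolute value. Also $\langle p_l,o_k\rangle=0$ for $l<k$. Taking the inner product of $a_j=\sum_l\lambda_{jl}p_l$ with $o_k$ gives $|\lambda_{jk}|\le1+\sum_{l>k}|\lambda_{jl}|$. So $|\lambda_{jk}|\le2^{r-k}$. ∎

### C.3 Proof of Lemma 3

We interpolate $G$ on small cells and average the interpolants with weights that are exponential polynomials. We may assume that $1/\eta$ is an integer.

*Cells.* Put $\theta=\eta/(6\cdot33^r)$ and $L=\lceil\log_2(r2^{r+2}H/\varepsilon)\rceil$. Let $y_j=(1+\theta)^{j-1}/2$, and let $J$ be least with $y_{J+1}\ge2U$. Split $[0,\infty)$ into the intervals

$$[0,y_1),\qquad[y_j,y_{j+1})\quad(1\le j\le J),\qquad[y_{J+1},\infty).$$

The first interval has the single node $0$. The interval $[y_j,y_{j+1})$ has the $L$ nodes $y_j(1+\theta i/L)$, $0\le i<L$. A *cell* is a product of $r$ intervals.

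For an unbounded cell $c$ put $\Pi^c=0$. For a bounded cell, evaluate $G$ on the product of the nodes within $33^{-rL}\varepsilon/4$, clip the results to $[-H,H]$, and let $\Pi^c$ be their tensor-product interpolant.

We need one estimate. Suppose that $L$ nodes with spacing $h$ lie within distance $R$ of a point. At that point, the absolute values of the Lagrange basis polynomials sum to at most

$$\sum_{i=0}^{L-1}\frac{(R/h)^{L-1}}{i!\,(L-1-i)!}=\frac{(2R/h)^{L-1}}{(L-1)!}\le\Bigl(\frac{2eR}{hL}\Bigr)^{L-1}.\tag{C.1}$$

With $R\le4U$ and $hL\ge\theta/2$, this gives $|\Pi^c(\omega)|\le H(44U/\theta)^{rL}$ for every cell and every $\omega\in\Omega$.

*The approximation.* Let $\Gamma_1,\dots,\Gamma_r$ be independent, each the mean of $M$ independent standard exponential variables. Let $c(s)$ be the random cell containing $(s_1/\Gamma_1,\dots,s_r/\Gamma_r)$, and define

$$E(s)=\mathbb E\bigl[\Pi^{c(s)}(s)\bigr]=\sum_c\Pr[c(s)=c]\;\Pi^c(s).$$

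This is an explicit exponential polynomial, because for $s_k\ge0$ and $y>0$,

$$\Pr[s_k/\Gamma_k<y]=e^{-Ms_k/y}\sum_{i<M}\frac{(Ms_k/y)^i}{i!}.$$

It has at most $(J+1)^r$ vectors $t$, with entries at most $2M$. Its degree in each variable is below $M+L$.

*The error.* Fix $\omega\in\Omega$, and first suppose that $|1/\Gamma_k-1|\le\theta$ for all $k$. A coordinate with $\omega_k=0$ has the single node $0$, so we may ignore it. In any other coordinate, the interval of $c(\omega)$ lies in $[\omega_k(1-3\theta),\omega_k(1+3\theta)]$ and has length at least $\theta\omega_k/2$. There (C.1) is at most $(12e)^{L-1}\le33^L$.

Truncate the Taylor series in $\zeta$ to degree below $L$ in each variable. By Cauchy's estimates, the remainder at every node of $c(\omega)$ is at most $r2^rH(3\theta/\eta)^L$. Interpolation reproduces the truncated series, whose value at $\zeta=0$ is $G(\omega)$. Clipping does not increase the evaluation error, since $|G|\le H$ at these nodes. Therefore

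$$|\Pi^{c(\omega)}(\omega)-G(\omega)|\le33^{rL}\,r2^rH(3\theta/\eta)^L+\varepsilon/4=r2^rH2^{-L}+\varepsilon/4\le\varepsilon/2 .$$

By Chernoff's bound, the remaining event has probability at most $2re^{-M\theta^2/16}$. On it the error is at most $2H(44U/\theta)^{rL}$. A suitable $M=O(\theta^{-2}L\log(U/\theta))$ makes the product at most $\varepsilon/2$. Finally, $J=O(\theta^{-1}\log U)$, so all sizes and bit lengths are polynomial as claimed. ∎

### C.4 Proof of Theorem 1(a)

*Groups.* Collect the terms of (1) by their set of nearest neighbors:

$$\phi_i=\sum_{|C|\le K}\gamma_i(C)\,F(q,A(C)),\qquad\sum_C|\gamma_i(C)|\le2 .$$

If $|C|<K$, the only set with neighbors $C$ is $C$ itself. If $|C|=K$, these sets consist of $C$ and any points beyond its farthest member. So $\gamma_i(C)$ is a sum of $O(N)$ terms, each a binomial coefficient times some $\pm c_N(s)$. It depends only on $|C|$, on the farthest member of $C$, and on whether $z_i\in C$.

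Group the sets $C$ by these three data and by their pivot sequence. There are polynomially many groups. By Lemma 2, each has the form

$$\{C:\ C_-\subseteq C\subseteq C_+,\ |C|=s\},$$

and $C_-$ and $C_+$ are found by exact linear algebra. A group without pivots has the constant utility $F(q,0)$.

*Approximation on a group.* Let $B$ be the pivot sequence, with $p_k$ and $\lambda_j=(\lambda_{jk})_k$ as in Lemma 2. Put $V=2^mN+1$ and $U=2V$, and define

$$\omega(C)=V\mathbf 1+\sum_{z_j\in C}\lambda_j\in[1,U]^r,\qquad G(x)=F\Bigl(q,\sum_k(x_k-V)p_k\Bigr).$$

For $C$ in the group and $\omega=\omega(C)$,

$$G\bigl(\omega_1(1+\zeta_1),\dots,\omega_r(1+\zeta_r)\bigr)=F\Bigl(q,\;A(C\setminus B)+\sum_k(1+\omega_k\zeta_k)p_k\Bigr).$$

By Lemma 1, the hypothesis of Lemma 3 holds with $\eta=\kappa/U$ and $H=2^{\mathrm{poly}(b)}$. By (F6) we can evaluate $G$. In polynomial time we therefore obtain $E$ with $|E(\omega(C))-F(q,A(C))|\le2^{-n-2}$ throughout the group. Using these approximations changes $\phi_i$ by at most $2^{-n-1}$.

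*Summation.* Put $\chi_j=\chi(\lambda_j)$, and let $[Y^s]$ denote the coefficient of $Y^s$. By (4), the sum of $E(\omega(C))$ over the group is

$$\Lambda\Bigl(\chi(V\mathbf 1)\cdot[Y^s]\prod_{z_j\in C_-}Y\chi_j\prod_{z_j\in C_+\setminus C_-}(1+Y\chi_j)\Bigr).\tag{C.2}$$

This takes $O(N^2)$ operations in $\mathfrak A$, whose dimension is polynomial.

*Rounding.* Expression (C.2) is a polynomial in the numbers $\lambda_{jk}$, $e^{-\langle t,\lambda_j\rangle}$ and $e^{-\langle t,V\mathbf 1\rangle}$. Its degree is polynomial. These numbers, and the sum of its absolute coefficients, are at most $2^{\mathrm{poly}(b,n)}$. So we may round the numbers to polynomially many bits and evaluate (C.2) in exact rational arithmetic, at an additional total error of at most $2^{-n-1}$ in $\phi_i$. ∎

### C.5 Proof of Theorem 2

Let $p_1,\dots,p_r$ generate $\mathcal C$. Each $a_j$ is a nonnegative combination of linearly independent generators. By Cramer's rule, $a_j=\sum_k\lambda_{jk}p_k/Z$ with a common integer $Z\le2^{O(b_0)}$ and integers $0\le\lambda_{jk}\le2^{O(b_0)}$.

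Put $G(x)=F(q,\sum_kx_kp_k/Z)$. All subset sums of the vectors $\lambda_j$ lie in $\Omega=\{0,1,\dots,U\}^r$ with $U=N2^{O(b_0)}$. Apply Lemma 1 with $A=0$ and the vectors $\omega_kp_k/Z$. It gives the hypothesis of Lemma 3 with a constant $\eta$ and $\log H=\mathrm{poly}(b_0,\log N)$. For $\varepsilon=2^{-n-1}$, the time to construct $E$ and the dimension of $\mathfrak A$ are thus $\mathrm{poly}(b_0,n,\log N)$.

It remains to compute the values $\hat\phi_i$ of the utility $\Lambda\bigl(\prod_{z_j\in N_K(S)}\chi_j\bigr)$, where $\chi_j=\chi(\lambda_j)$. They are within $2^{-n}$ of the $\phi_i$. Let $\sigma_s(C)$ be the $s$-th elementary symmetric polynomial in the $\chi_j$ with $z_j\in C$, and let $D_{<e}=\{z_1,\dots,z_{e-1}\}$.

Lyu and Peng (2026, Proposition 1) show, for every utility that depends only on the $K$ nearest neighbors, that

$$\phi_i=\sum_{\substack{S\subseteq D\setminus\{z_i\}\\|S|<K}}c_N(|S|)\bigl[v(S\cup\{z_i\})-v(S)\bigr]+\sum_{e>\max(i,K)}c_e(K)\sum_{\substack{C\subseteq D_{<e}\setminus\{z_i\}\\|C|=K-1}}\bigl[v(C\cup\{z_i\})-v(C\cup\{z_e\})\bigr].$$

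So $\hat\phi_i$ is $\Lambda$ applied to

$$(\chi_i-1)\sum_{s<K}c_N(s)\,\sigma_s(D\setminus\{z_i\})+\sum_{e>\max(i,K)}c_e(K)\,(\chi_i-\chi_e)\,\sigma_{K-1}(D_{<e}\setminus\{z_i\}).$$

All $\sigma_s(D_{<e})$ and $\sigma_s(D)$ with $s<K$ take $O(NK)$ operations in $\mathfrak A$. So do the suffix sums

$$W_i[s]=\sum_{e>\max(i,K)}c_e(K)\,\sigma_s(D_{<e}),\qquad W_i'[s]=\sum_{e>\max(i,K)}c_e(K)\,\chi_e\,\sigma_s(D_{<e}).$$

For $z_i\in C$ we have $\sigma_s(C\setminus\{z_i\})=\sigma_s(C)-\chi_i\,\sigma_{s-1}(C\setminus\{z_i\})$. This recursion gives the first sum in $O(K)$ operations per point. Unrolling it turns the second sum into

$$\sum_{l<K}(-\chi_i)^l\bigl(\chi_iW_i[K-1-l]-W'_i[K-1-l]\bigr),$$

which also takes $O(K)$ operations per point. ∎

## Appendix D: Proofs for Section 5

### D.1 Every Failure Produces a Spike

Fix a model that is not uniformly analytic. For $\tau=(q,p_1,\dots,p_r,a)\in\mathcal T_r=\mathcal Q\times\mathcal X^{r+1}$ and $I\subseteq[r]=\{1,\dots,r\}$, put

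$$f_{\tau,I}(u)=F\Bigl(q,\;\sum_{k\in I}p_k+(1+u)a\Bigr),\qquad f_\tau=f_{\tau,[r]}.$$

By Carathéodory's theorem for cones, every profile is an $f_\tau$ with $r\le m$. Fix the least $r\ge0$ for which no single radius works for all $f_\tau$ with $\tau\in\mathcal T_r$. By minimality, there is a $\rho_0\in(0,1]$ such that every $f_{\tau,I}$ with $I\ne[r]$ extends holomorphically to $|u|<\rho_0$.

**Lemma D.1.** *Suppose that every $f_\tau$ is analytic at $0$, and let $R(\tau)$ be the radius of convergence of its Taylor series. Then $\{(\tau,t):t>0,\ R(\tau)\ge t\}$ is semialgebraic.*

*Proof.* By (F3) and (F1), choose an equation $P_\tau(u,f_\tau(u))=0$ with nonzero resultant, semialgebraically in $\tau$. Let $\mathcal D$ be the disc $|u|<t$ without the finitely many zeros of the resultant. Then

$$\mathcal W=\{(u,Y)\in\mathcal D\times\mathbb C:\ P_\tau(u,Y)=0\}$$

is a finite covering of $\mathcal D$. Let $\mathcal W_0$ be the component that contains $(u,f_\tau(u))$ for all small $u>0$.

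If $R(\tau)\ge t$, then $\mathcal W_0$ is the graph of the Taylor series over $\mathcal D$. So it has one sheet and is bounded over every smaller disc. Conversely, if $\mathcal W_0$ has these two properties, it is the graph of a holomorphic function whose singularities at the removed points are removable. This function has the same germ at $0$ as $f_\tau$, so $R(\tau)\ge t$. Both properties are semialgebraic in $(\tau,t)$, by (F4) and (F1). ∎

For an order $k$, an offset $u_0$ and a step $h>0$, write

$$\nabla f(u)=h^{-k}\sum_{l=0}^k(-1)^{k-l}\binom kl f(u+u_0+lh).$$

If $f$ is smooth on the interval spanned by these $k+1$ nodes, then $\nabla f(u)$ equals $f^{(k)}$ at some point of that interval. We call this the mean value property.

**Lemma D.2 (Spike).** *There are an integer $k\ge1$, constants $\alpha\ge0$, $\gamma>0$ and $C_0\ge4$, and semialgebraic functions $\tau(t)\in\mathcal T_r$, $u_0(t)$ and $h(t)$ such that, for all small $t>0$:*

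1. $|u_0|+kh\le t^\gamma$ *and* $h\ge t^{C_0}$;
2. $|\nabla f_{\tau}(0)|\ge t^{-\alpha-\gamma}$;
3. $|\nabla f_{\tau,I}(0)|\le C_0t^{-\alpha}$ *for* $I\ne[r]$;
4. $|\nabla f_{\tau,I}(u)|\le C_0t^{-\alpha}|u|^{-C_0}$ *for all $I$ and all real $u$ with* $3t^\gamma\le|u|\le1/C_0$.

*Proof.* **Case 1: some $f=f_\tau$ is not analytic at $0$.** By (F2), $f$ has a Puiseux expansion on each side of $0$. We take $h=t$ and distinguish three possibilities.

- One expansion has an exponent that is not a nonnegative integer. Let $\iota$ be its least such exponent and take $k>\max(\iota,0)$. On that side, $f^{(k)}(u)\sim c|u|^{\iota-k}$ with $c\ne0$. Place the nodes on that side, at distances $t,2t,\dots,(k+1)t$ from $0$.
- Both expansions are power series, $f_-$ and $f_+$, and $f(0)\ne f_-(0)$. Take $k=1$ and the nodes $-t,0$. Then $\nabla f(0)\sim c/t$ with $c\ne0$.
- Both are power series, $f(0)=f_-(0)$, and $f_+-f_-=cu^j+\cdots$ with $c\ne0$. Take $k=j+1$ and the nodes $-(k-1)t,\dots,0,t$. Then $\nabla f(0)=\nabla f_-(0)+t^{-k}(f_+-f_-)(t)\sim c/t$.

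In each case $|\nabla f(0)|\ge t^{-\gamma}$ for a small $\gamma\in(0,1)$ and all small $t$. In particular, $f$ is not $C^k$ near $0$. For this $k$, that is a semialgebraic condition on $\tau$, so by (F1) we may assume from the start that $\tau$ has algebraic coordinates.

Take the constant function $\tau(t)=\tau$ and $\alpha=0$. Properties 1 and 2 hold. Property 3 follows from the mean value property, since those functions are analytic at $0$. Property 4 follows from it as well, since the nodes lie between $2u/3$ and $4u/3$, and by (F2) the $k$-th derivatives grow at most like a power of $1/|u|$.

**Case 2: every $f_\tau$ is analytic at $0$.** Rescaling $a$ shows that every $f_\tau$ is then analytic on $(-1,\infty)$. As no single radius works, $\inf_\tau R(\tau)=0$. By Lemma D.1 and (F1), there is a semialgebraic $\tau(t)$ with

$$R(\tau(t))<t\qquad(0<t<1).\tag{D.1}$$

*Step 1: upper bounds.* By (F3), there is one squarefree polynomial $P(t,u,Y)$ that vanishes at $Y=f_{\tau(t),I}(u)$ for every $I$. Write its resultant as $t^\beta R_1(t,u)$, where $R_1(0,u)$ is a nonzero polynomial that vanishes to order $j\ge0$ at $u=0$. Put $\gamma=1/(2j+2)$. Choose $c<\rho_0$ so small that $|R_1(0,u)|$ is at least a positive constant times $|u|^j$ for complex $|u|\le c$.

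On the annulus $t^\gamma\le|u|\le c$ we have $|u|^j\ge t^{1/2}$ and $R_1(t,u)=R_1(0,u)+O(t)$. So $|R_1(t,u)|\ge t$ there for small $t$. The roots of $P(t,u,\cdot)$ are then distinct, and its leading coefficient is at least a constant times $t^{\beta+1}$ in absolute value. All roots on the annulus are therefore bounded by $t^{-\alpha}$, with $\alpha=\beta+2$.

For real $u$ with $2t^\gamma\le|u|\le c/2$, the disc of radius $|u|/2$ around $u$ lies in the annulus, and each $f_{\tau(t),I}$ continues to it as a root of $P$. Cauchy's estimate gives

$$|f^{(k)}_{\tau(t),I}(u)|\le k!\,(2/|u|)^k\,t^{-\alpha}.\tag{D.2}$$

For $I\ne[r]$, the function is holomorphic on $|u|\le c$ and bounded by $t^{-\alpha}$ on the boundary circle. The maximum principle and Cauchy's estimate give

$$|f^{(k)}_{\tau(t),I}(u)|\le k!\,(2/c)^k\,t^{-\alpha}\qquad(|u|\le c/2).\tag{D.3}$$

The exponent $\alpha$ does not depend on $k$.

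*Step 2: some derivative at $0$ grows faster.* Let $\nu_k(t)=f^{(k)}_{\tau(t)}(0)/k!$, which is semialgebraic in $t$. We claim that $t^{\alpha+1}\nu_k(t)$ is unbounded as $t\to0$ for some $k\ge1$. Suppose not.

Regard each $\nu_k$ as a Puiseux series, algebraic over $\mathbb R(t)$. The formal series $\hat f=\sum_k\nu_ku^k$ is a root of $P$. Let $d_P=\deg_YP$. An automorphism of the algebraic closure of $\mathbb R(t)$ that fixes $\mathbb R(t)$, applied to the coefficients, maps $\hat f$ to a root of $P$. Hence each $\nu_k$ has at most $d_P$ conjugates. A Puiseux series whose exponents have least common denominator $l$ has at least $l$ conjugates. So all $\nu_k$ are Laurent series in the same variable $s=t^{1/d_P!}$.

By our supposition, there is an integer $\alpha'$ such that every $t^{\alpha'}\nu_k(t)$, including $k=0$, is bounded as $t\to0$. Thus $\Psi=t^{\alpha'}\hat f$ lies in $\mathbb R[[s,u]]$. It is algebraic, so by (F5) it converges for $|s|,|u|<\rho_1$, for some $\rho_1>0$. For small $t$, the function

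$$\tilde f_t(u)=t^{-\alpha'}\Psi(t^{1/d_P!},u)$$

is holomorphic on $|u|<\rho_1$ and is a root of $P(t,u,\cdot)$. For any fixed $k_0$, it has the same first $k_0$ Taylor coefficients as $f_{\tau(t)}$ once $t$ is small enough.

Two distinct analytic roots of $P(t,u,\cdot)$ can agree at $u=0$ only to an order bounded in terms of $\deg P$. Indeed, their difference is a root in $Y$ of the nonzero polynomial $\operatorname{Res}_X(P(t,u,X),P(t,u,X+Y))$. After dividing this polynomial by a power of $Y$, its term free of $Y$ is a nonzero polynomial in $u$ of bounded degree. The difference divides that term in the ring of germs at $0$.

It follows that $f_{\tau(t)}=\tilde f_t$ near $0$ for small $t$. Then $R(\tau(t))\ge\rho_1$, which contradicts (D.1) and proves the claim.

*Step 3: the step size.* By the claim and (F2), some $k\ge1$ has $|f^{(k)}_{\tau(t)}(0)|\ge2t^{-\alpha-1}$ for all small $t$. Consider the largest $h\le1$ such that $|f^{(k)}_{\tau(t)}|\ge t^{-\alpha-1}$ on $[0,h]$. It is a positive semialgebraic function of $t$, so it exceeds $t^{C_1}$ for some integer $C_1\ge1$ and all small $t$.

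Take $h=t^{C_1}$ and $u_0=0$. Property 1 holds for $C_0\ge C_1$. The mean value property gives property 2, and with (D.3) and (D.2) it gives properties 3 and 4 for a large $C_0$. ∎

### D.2 Proof of Theorem 1(b)

*The counting problem.* Counting the perfect matchings of a bipartite graph is #P-hard (Valiant, 1979). Take a graph with vertices $1,\dots,2d$ and $N_0\ge1$ edges. Give the edge $\{i,i'\}$ the number $(N_0+1)^i+(N_0+1)^{i'}$, and put $T=\sum_{i=1}^{2d}(N_0+1)^i$. Call the edge numbers $g_1,\dots,g_{N_0}$. They are distinct and positive. No carries occur in base $N_0+1$, so $g(J)=T$ exactly when $J$ is a perfect matching. Every solution has $d$ elements. Let $\mathcal N$ be the number of solutions.

*The instances.* Take the objects of Lemma D.2. Let $L$ be the least integer with $L\ge N_0$ and $2^L\ge C_0+T+\sum_jg_j$. Put $\delta=2^{-2L}$ and $N=N_0+r+1$. Choose $t=2^{-C_2L}$, with an integer constant $C_2$ so large that Lemma D.2 applies and

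$$3t^\gamma\le\delta,\qquad C_0\,\delta^{-C_0}N2^N\,t^\gamma\le1/8 .\tag{D.4}$$

Let $\tau(t)=(q,p_1,\dots,p_r,a)$. For $l=0,\dots,k$, instance $l$ has $K=N$, the parameter $q$, and points with the statistics

$$p_1,\dots,p_r,\qquad\delta g_1a,\dots,\delta g_{N_0}a,\qquad(1-\delta T+u_0+lh)\,a .$$

All multipliers of $a$ are positive. By (F6) the instances are computed in polynomial time. Let $\phi^{(l)}$ be the value of the last point.

*The count.* In (1), the terms $v(S)$ are the same in all $k+1$ instances, and a difference of order $k\ge1$ cancels them. Hence

$$h^{-k}\sum_{l=0}^k(-1)^{k-l}\binom kl\phi^{(l)}=\sum_{I\subseteq[r]}\ \sum_{J\subseteq[N_0]}c_N(|I|+|J|)\;\nabla f_{\tau,I}\bigl(\delta(g(J)-T)\bigr).\tag{D.5}$$

The terms with $I=[r]$ and $g(J)=T$ add up to $\mathcal N\,c_N(r+d)\,\nabla f_\tau(0)$. Property 3 bounds the other terms with $g(J)=T$. If $g(J)\ne T$, the argument has absolute value between $\delta$ and $2^{-L}$, so property 4 applies. Since the coefficients add up to one, all other terms total at most $C_0t^{-\alpha}\delta^{-C_0}$ in absolute value.

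Divide (D.5) by $c_N(r+d)\,\nabla f_\tau(0)$. We have $c_N(r+d)\ge1/(N2^N)$, so by property 2 and (D.4) the quotient is within $1/8$ of $\mathcal N$. Errors of $h^k2^{-k}/(8N2^N)$ in the $\phi^{(l)}$ change it by at most another $1/8$. By property 1, this precision takes polynomially many bits. The number $\nabla f_\tau(0)$ is a fixed semialgebraic function of $t$, so (F6) computes the divisor to any needed relative precision. Rounding the quotient gives $\mathcal N$. ∎

**Remark D.1.** Suppose that some $f_\tau$ with rational $\tau$, for any $r$, is not analytic at $0$. Keep only an inclusion-minimal set $I$ of the $p_k$ for which $f_{\tau,I}$ is not analytic at $0$. Case 1 of Lemma D.2 and the reduction then apply to this tuple unchanged, and all instances are rational.

### D.3 Proof of Theorem 3

(a) Form the groups of Appendix C.4, but choose the pivots among the feature vectors $x_j\in\mathbb R^d$. There are $N^{O(d)}$ groups, and the utility is constant on those without pivots.

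Fix a group with $r\ge1$ pivots, and let $X$ be the $d\times r$ matrix of their features. By Lemma 2, $x_j=X\lambda_j$ with $|\lambda_{jk}|\le2^d$. For $C$ in the group, the matrix $M=\sum_{z_j\in C}\lambda_j\lambda_j^\top$ satisfies $I\preceq M\preceq VI$ with $V=d4^dN$. The minimum-norm solution is

$$\beta=X(X^\top X)^{-1}M^{-1}\sum_{z_j\in C}y_j\lambda_j .$$

By Cramer's rule, the utility is $(\det M)^{-2}$ times a polynomial of degree at most $2d$ in at most $d^2+d$ sums over $C$.

Poisson summation gives, for $h>0$,

$$h^r\sum_{\nu\in\mathbb Z^r}e^{-\pi h^2\nu^\top M\nu}=(\det M)^{-1/2}\sum_{\nu\in\mathbb Z^r}e^{-\pi\nu^\top M^{-1}\nu/h^2}.$$

Take $h=1/(VL)$ for an integer $L\ge1$. Since $M\preceq VI$, the sum on the right is $1+O_d(e^{-L})$. Since $M\succeq I$, the terms on the left with $\|\nu\|_\infty>L/h$ total $O_d(e^{-L})$. The fourth power of the truncated left side is therefore within $O_d(e^{-L})$ of $(\det M)^{-2}$. It is a sum of $(2VL^2+1)^{4r}$ exponentials whose exponents are linear in $M$.

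Choose $L=n+O_d(\mathrm{poly}(b))$ large enough to absorb the size of the polynomial factor. This approximates the utility within $2^{-n-2}$ by an exponential polynomial in the sums, of degree at most $2d$ and with $(VL)^{O(d)}$ exponentials. We sum each exponential over the group as in (C.2), with the same rounding. This takes time $O_d(\mathrm{poly}(b,n))$, where the degree of the polynomial does not depend on $d$. The bound follows.

(b) Given $d\ge2$, distinct positive integers $g_1,\dots,g_{N-1}$ with $N>d$, and an integer $T\ge1$, call a $d$-subset with sum $T$ a *solution*. Let $\mathcal N$ be the number of solutions. Add the number $g_0=T+1+\sum_{j\ge1}g_j$, which lies in no solution. Put $Z=Ndg_0^d$ and $\eta=1/(5N^dZ^d)$. The training points $z_0,\dots,z_{N-1}$ are

$$x_j=\bigl(1,\ g_j,\ \dots,\ g_j^{d-2},\ g_j^d-(T+\eta)g_j^{d-1}\bigr),\qquad y_j=g_j^{d-1}.$$

The query is the last unit vector, with target $0$. So $v(S)=-\beta_d^2$, where $\beta_d$ is the last fitted coefficient.

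For $|S|=d$, the design matrix has determinant $g(S)-T-\eta$ times a nonzero integer Vandermonde determinant. The fit is therefore exact, and the residual, as a polynomial in $g$, equals $\beta_d\prod_{z_j\in S}(g-g_j)$. Comparing the coefficients of $g^{d-1}$ gives $\beta_d=1/(g(S)-T-\eta)$. A solution thus has utility $-\eta^{-2}$.

For every other nonempty $S$, the design matrix has a minor of order $\min(|S|,d)$ with absolute value at least $1/2$. If $|S|<d$, take the first $|S|$ columns. If $|S|\ge d$, take $d$ points whose sum is not $T$; they exist because the $g_j$ are distinct. By the Cauchy–Binet formula, the product of the singular values is at least $1/2$. Each singular value is at most $Z$, and so is the norm of the target vector. Hence $\|\beta\|\le2Z^d$ and $-4Z^{2d}\le v(S)\le0$. Also $v(\emptyset)=0$.

By (1), the value of $z_0$ satisfies

$$\bigl|\phi_0-c_N(d)\,\eta^{-2}\,\mathcal N\bigr|\le4Z^{2d},\qquad c_N(d)\,\eta^{-2}\ge25Z^{2d}.$$

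Any number within $1$ of $\phi_0$ therefore determines $\mathcal N$. The inputs of Appendix D.2 give #P-hardness.

Under ETH, one cannot decide in time $\psi(d)N^{o(d)}$ whether $d$ of $N$ given integers of $O(d\log N)$ bits have a given sum (Pătraşcu and Williams, 2010). A common shift makes the integers positive. Replacing $g_j$ by $(dN+1)g_j+j$ and trying the targets $(dN+1)T+l$ for $0\le l\le dN$ makes them distinct. The resulting least-squares instances have length $N\cdot\mathrm{poly}(d,\log N)$, which gives the second claim. ∎
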